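# Randomized Ad Auctions for Mixed Bidders: Ratio 5/4 with Robustness, and Below 5/4 without It

Claude

*Autonomous unpublished manuscript*

## Abstract

In an ad auction with mixed bidders, each advertiser is privately either a utility maximizer or a value maximizer. Lv et al. (2023) gave a truthful 2-approximation to liquid social welfare that is *robust*: it coincides with VCG or GSP when only one class is present. They also proved a lower bound of 5/4 for deterministic robust mechanisms. We study randomized mechanisms, assuming distinct click-through rates, no ties, and that a value maximizer's price constraint must hold in every realization. We first give a robust mechanism that is truthful in expectation and has ratio 5/4, and we show that this is optimal. It randomizes payments and may withhold one ad with arbitrarily small probability. We then give a universally truthful mechanism that fills every slot and has ratio 1.245 for any number of slots. It is not robust, and no deterministic truthful mechanism that fills every slot, robust or not, achieves this ratio.

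## 1 Introduction

Advertising platforms sell the same slots to bidders with different objectives. A *utility maximizer* (UM) weighs clicks against payments, and VCG is truthful for her. A *value maximizer* (VM) wants as many clicks as she can afford, and the generalized second price auction (GSP) is truthful for her (Wilkens, Cavallo, and Niazadeh 2017).

Lv et al. (2023) studied auctions in which a bidder can misreport both her value and her class. Their deterministic mechanism MPR is truthful and robust, and they proved that it has approximation ratio at most 2 on liquid social welfare. They left open the gap between 2 and their lower bound of 5/4.

The loss in this setting has a simple cause. A UM with a high value may settle for a cheap slot and leave a better one to a VM with a lower value. This raises the question we study: *how much of this loss can a truthful mechanism recover by randomizing?*

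We consider both standard notions of randomized truthfulness. Throughout, click-through rates are distinct, ties are disregarded, and a VM never accepts a positive probability of paying more than her value.

Our Mechanism with Random Payments (MRP) is robust and truthful in expectation, and its ratio of 5/4 is optimal among such mechanisms. It may withhold one ad with arbitrarily small probability. If VCG prices need only be reproduced in expectation, the ratio can be made arbitrarily close to 1.

MRP needs its coins to stay hidden until the bids are in. Our Mechanism with Random Discounts (MRD) remains truthful when its coins are announced in advance. It discounts each bid by 8% with probability 3/5 and runs MPR. It is not robust, but it fills every slot and has ratio at most 1.245.

The table lists our bounds. The last three rows concern mechanisms that fill every slot.

| Truthfulness | Robust | Lower bound | Upper bound |
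|---|---|---|---|
| in expectation | required | 5/4 | **5/4** |
| deterministic or universal | required | 1.259 | |
| deterministic | not required | 5/4 | |
| universal | not required | 9/8 | **1.245** |

Our contribution thus has two parts. MRP closes the gap of Lv et al. for truthfulness in expectation. MRD passes below their lower bound using only a lottery over deterministic truthful auctions, which separates universally truthful mechanisms from deterministic ones.

## 2 The Model

There are $K\ge2$ slots with click-through rates (CTRs) $0<x_1<\dots<x_K$; only their ratios matter. There are $n>K$ bidders. Bidder $i$ has a private value $v_i>0$ per click and a private class.

**Definition 1 (UM and VM).** Given CTR $x$ at price $p$ per click, a UM has utility $(v_i-p)x$. A VM maximizes $v_ix$ subject to $p\le v_i$, and among equal CTRs she prefers a lower price.

As in Lv et al., a deterministic mechanism fills every slot. It is *incentive compatible* (IC) if no misreport of value or class is profitable. It is *individually rational* (IR) if no price exceeds the reported value, and *truthful* if it is both.

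Like them, we disregard profiles with tied bids, including ties after discounting. We take the CTRs to be distinct because otherwise even GSP fails to be IC for VMs.

**Definition 2 (Randomized Truthfulness).** A mechanism is *universally truthful* if it is a distribution over deterministic truthful mechanisms. It is *truthful in expectation* if it is IR in every realization and IC for the following preferences. A UM maximizes expected utility. A VM requires $p\le v_i$ with probability one; subject to this, she maximizes expected value and then minimizes expected payment. Mechanisms of the second kind may withhold an ad.

**Definition 3 (Liquid Social Welfare, LSW).** If bidder $i$ receives CTR $X_i$, the LSW is $Wel=\sum_iv_iX_i$. A mechanism has ratio $c$ if $Wel_{OPT}\le c\,\mathbb E[Wel]$ on every instance.

**Definition 4 (Robustness).** A mechanism is robust if, with probability one, its allocation and prices are those of VCG when all bidders are UMs, and those of GSP when all are VMs.

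MPR serves the $K$ highest bidders and places the highest loser at CTR 0. It stacks the VMs in order of value. It then inserts the UMs in increasing order of value, each into the lowest slot that maximizes her utility. The total price of a slot with CTR $y$ is
$$\max\{dy,\;P+v(y-X)\}.$$
Here $d$ is the value of the nearest VM below, and $v,X,P$ are the value, CTR and total payment of the nearest UM below. A missing term counts as zero.

**Fact 1** (Lv et al. 2023, Lemmas 2–3, Corollary 1, Theorems 2–3). *MPR is truthful and robust. If it places a bidder above one with a higher value, then the former is a VM and the latter is a UM.*

## 3 Warming Up: Random Payments

For a bid $b$ and $0<Q\le b$, the *lottery with mean $Q$* charges $b$ per click with probability $Q/b$, and nothing otherwise. A UM treats it as the price $Q$, while a VM who has overbid cannot accept it. This device comes from the work of Bhattacharya et al. (2010) on budgets. Our task is to make it compatible with robustness.

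Fix a bidder, and let $g_1<\dots<g_K$ be the $K$ highest bids of the others. Thus $g_k$ is her GSP price for slot $k$. Fix $0<\epsilon\le\min\{1/5,(x_2-x_1)/x_1\}$.

**Mechanism 1 (MRP).**

- **Allocation:** If exactly one bidder reports VM, allocate as MPR does. Otherwise rank by bids.
- **Payment:** A winner with bid $b$ in slot $k$ is charged according to the classes of the *other* bidders.
  1. *They are all UMs.* She pays her MPR price.
  2. *Both classes occur.* Let $\mathcal M$ be MPR if exactly one of them is a VM, and VCG otherwise. Let $Q_k$ be the price in $\mathcal M$ of a UM report that wins slot $k$, or $Q_k=g_k$ if there is no such report. She pays the lottery with mean $Q_k$.
  3. *They are all VMs.* A VM pays $g_k$. A UM in a slot $k\ge2$ has her ad withheld at random, so that her expected CTR is $x_k-\epsilon x_1g_2(g_2-g_1)/b^2$. Let $\xi(b)$ denote the expected CTR of a UM who bids $b$. When shown, a UM pays the lottery with mean $b-\frac1{\xi(b)}\int_0^b\xi$.

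**Theorem 1.** *MRP is robust and truthful in expectation, and it has ratio $5/4$ on LSW. It withholds at most one ad, with probability at most $\epsilon$.*

*Proof.* Robustness and the last claim are immediate. A bidder cannot change which payment case applies to her, so we check truthfulness case by case. In Case 1 she faces MPR whatever she reports.

In Case 2, reporting VM with a bid $g>g_k$ to $\mathcal M$ wins slot $k$ or better at a price of at most $g$. Hence a UM with value $v$ has utility at least $(v-g_k)x_k$ in $\mathcal M$. It follows that $Q_k\le g_k$. Also $Q_k\ge g_1>0$, and $\mathcal M$ is IR, so the lotteries are well defined.

A truthful UM obtains her utility in $\mathcal M$. Any deviation gives her an outcome of $\mathcal M$ or a GSP outcome in expectation, and so does not help. A truthful VM obtains her slot in the ranking by value. She cannot accept winning with a higher bid. By Fact 1, no bid of at most her value wins a higher slot, and every report that wins the same slot has the same expected price.

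In Case 3, $\xi$ is nondecreasing and vanishes below $g_1$. By Myerson's (1981) payment formula, truth is optimal for a UM among UM reports, and her utility is $\int_0^v\xi$. This is at least $(v-g_1)x_1$. For $k\ge2$ and $v>g_k$, it is at least
$$x_1(g_2-g_1)+(v-g_k)x_k-\epsilon x_1(g_2-g_1)\ge(v-g_k)x_k.$$
So she does not gain by reporting VM.

A VM does not gain from another VM report, since GSP is truthful for her. A UM report with a bid of at most her value gives her strictly fewer clicks, unless both reports lose or both win slot 1. In those cases her expected payment is unchanged.

It remains to bound the LSW. Unless there is exactly one VM, it is at least $(1-\epsilon)Wel_{OPT}$. Suppose there is one VM, with value $v$ and CTR $x$, whose CTR in the optimum is $a<x$. Let $c_k$ be the values of the UMs in the slots $k$ with $a\le x_k<x$, and put $S=\sum_kc_k(x_{k+1}-x_k)$.

The VM pays at least $S$, so $vx\ge S$. Therefore
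$$Wel_{OPT}-Wel=S-v(x-a)\le\frac{Sa}{x},\qquad Wel\ge vx+a\max_kc_k\ge S+\frac{aS}{x-a}=\frac{Sx}{x-a}.$$
The quotient is at most $a(x-a)/x^2\le1/4$. ∎

**Corollary 1.** *There is a mechanism that is truthful in expectation, has ratio $1/(1-\epsilon)$, and is robust except that its prices on all-UM profiles equal the VCG prices only in expectation.*

*Proof.* Always rank by bids, and apply payment rule 2 with $\mathcal M=$ VCG in both Cases 1 and 2. The arguments above are unchanged. ∎

The lower bound of Lv et al. uses the GSP half of robustness. Using the VCG half extends it to lotteries.

**Theorem 2.** *No robust mechanism that is truthful in expectation has a ratio below $5/4$.*

*Proof.* Take CTRs $1,2$ and types $(\epsilon,UM)$, $(2,UM)$, $(1+\epsilon,VM)$. By reporting $(3,UM)$, the VM would surely win the top slot at the VCG price $1+\epsilon/2$. So she must surely win it when truthful. The LSW is then at most $4+2\epsilon$, while the optimum is $5+\epsilon$. ∎

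## 4 Random Discounts

Payment lotteries do not deter a bidder who knows the coins. For universal truthfulness we randomize the allocation instead.

### 4.1 Mechanism with Random Discounts

Let $q=0.92$ and $\rho=0.245$.

**Mechanism 2 (MRD).** Independently for each bidder, set $w_i=q$ with probability $3/5$, and $w_i=1$ otherwise.

- **Allocation:** Run MPR on the reported classes and the *scores* $b_i=w_iv_i$.
- **Payment:** Divide the MPR price of bidder $i$ by $w_i$.

**Example 1.** Take CTRs $1,2$, a UM with value 2, a VM with value 1.01, and a negligible third bidder. In MPR the UM takes the cheap slot, and the LSW is 4.02 against an optimum of 5.01. In MRD she takes the top slot when the VM is discounted and she is not. This has probability 0.24, so the expected LSW is about 4.26.

### 4.2 Game Theoretical Properties

We need to know how MPR responds when scores change, so we first write it as a recursion. Add $n-K$ slots of CTR zero at the bottom, and renumber the slots $1,\dots,n$. Let $\beta_1<\dots<\beta_M$ be the scores of the UMs and $d_1<\dots<d_T$ those of the VMs. Put $d_0=0$ and $L_0\equiv0$.

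For $\ell=1,\dots,M$, *option* $t\in\{0,\dots,T\}$ of UM $\ell$ is slot $\ell+t$ at total price
$$\pi_\ell(t)=\max\{d_tx_{\ell+t},\,L_{\ell-1}(x_{\ell+t})\}.$$
She takes the smallest option $t_\ell$ that maximizes $\beta_\ell x_{\ell+t}-\pi_\ell(t)$. Let $u_\ell$ be this maximum, and put
$$k_\ell=\ell+t_\ell,\qquad L_\ell(y)=\beta_\ell y-u_\ell.$$
The VMs fill the remaining slots in order.

To see that this is MPR, note that a UM outside the top $K$ has negative utility at every option of positive CTR, and so takes option 0. The first UM inside the top $K$ is offered the lowest real slot at the $(K+1)$st score per click, and so ignores the added slots. From then on, the prices are those of MPR.

Define $E_k=L_\ell(x_k)$ if slot $k$ holds UM $\ell$, and $E_k=d_tx_k$ if it holds VM $t$.

**Lemma 1.**

(a) *$u_\ell\ge0$, so $L_\ell(y)/y$ is nondecreasing. Moreover $t_1\le\dots\le t_M$.*

(b) *$\pi_\ell(t)\ge L_\ell(x_{\ell+t})$ for all $t$, and $\pi_\ell(t)=d_tx_{\ell+t}$ for $t>t_\ell$.*

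(c) *$L_\ell(x_k)\le E_k$ for all $\ell$ and $k$.*

*Proof.* (a) By induction, option 0 gives nonnegative utility. If $x_{k_\ell}=0$, then $u_\ell=t_\ell=0$. In all cases, therefore, $L_\ell(y)\ge d_{t_\ell}y$ for $y\ge x_{k_\ell}$, and so
$$\pi_{\ell+1}(t_\ell)=L_\ell(x_{k_\ell+1}).\tag{1}$$
The utility of UM $\ell+1$ at CTR $y$ is at most $\beta_{\ell+1}y-L_\ell(y)$. This bound is strictly increasing in $y$, and option $t_\ell$ attains it. Any lower option has a strictly smaller CTR and is worse.

(b) The first claim is the optimality of $t_\ell$. The second is trivial at CTR zero. A higher option of positive CTR that was priced by $L_{\ell-1}$ would be strictly better than $t_\ell$, by the argument in (a).

(c) The function $L_\ell-L_{\ell-1}$ is increasing and is nonnegative at $x_{k_\ell}$. For $\ell\ge2$ it is nonpositive at $x_{k_{\ell-1}+1}$, by (1) and (b). Hence $L_\ell$ is the highest of the lines at $x_{k_\ell}$, which settles the slots of UMs.

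At the slot of a VM $t$ with $\ell$ UMs below her, the highest line is $L_\ell$ or $L_{\ell+1}$. The former is at most $d_tx_{\ell+t}$ by (b). At $y=x_{\ell+1+t}$, the latter is at most $d_ty$ or at most $L_\ell(y)$. Either inequality persists for smaller $y$. ∎

**Lemma 2.** *Raise the scores of some UMs, and mark the new run by $+$. Then $t_\ell^+\ge t_\ell$, and $L_\ell^+(y)\ge L_\ell(y)$ for $y\ge x_{k_\ell^+}$. In particular, the slot and the total MPR payment of the $\ell$th UM do not decrease.*

*Proof.* We have $\beta_\ell^+\ge\beta_\ell$, and by induction $\pi_\ell^+(t_\ell^+)\ge\pi_\ell(t_\ell^+)$. Suppose that $t_\ell>t_\ell^+$. Then $\pi_\ell^+(t_\ell)\le\pi_\ell(t_\ell)$ by Lemma 1(b). Option $t_\ell$ is strictly better than $t_\ell^+$ in the old run, so it is strictly better in the new run too, a contradiction.

Finally, $L_\ell^+\ge\pi_\ell(t_\ell^+)\ge L_\ell$ at the point $x_{k_\ell^+}$, and $L_\ell^+$ is at least as steep as $L_\ell$. ∎

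**Lemma 3.** *Let VM $j$ have score 1 and occupy slot $\kappa$, with CTR $x$. Lower her score to $q$, mark the new run by a tilde, and let $a$ be her new CTR. Then $a\le x$, and:*

(a) *every UM above $j$ remains above her;*

(b) *$\tilde E_\kappa\le x$;*

(c) *$E_k\ge qx_k$ whenever $a<x_k<x$.*

*Proof.* Truthfulness of MPR gives $a\le x$. Let $J$ and $\tilde J\le J$ be her two indices among the VMs. Then $\tilde d_t\le d_t$, with equality for $t<\tilde J$ and for $t>J$. Also $\tilde d_t\ge\max\{q,d_{t-1}\}$ for $t\ge\tilde J$. By induction, $\tilde\pi_\ell\le\pi_\ell$ and $\tilde L_\ell\le L_\ell$.

(a) Consider in order the UMs with $\tilde t_\ell<\tilde J$. Inductively, their options below $\tilde J$ have the same prices in both runs, and their other options are no cheaper in the old run. So they make the same choices in the old run, and are below $j$ there too.

(b) If slot $\kappa$ now holds UM $\ell$, then $\tilde E_\kappa=\tilde L_\ell(x)\le L_\ell(x)\le E_\kappa=x$. If it holds a VM $t\le J$, then $\tilde d_t\le1$.

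Suppose it holds a VM $t>J$. Then UM $\ell=\kappa-J$ satisfies $t_\ell<J<\tilde t_\ell$. By Lemma 1(b), option $\tilde t_\ell$ has not become cheaper, and option $t_\ell$ has not become dearer. This contradicts the choice of $\tilde t_\ell$ as the smallest maximizer.

(c) Suppose that $k<\kappa$ and $E_k<qx_k$. We show that the new slot of $j$ is at least $k$. Let slots $1,\dots,k$ hold $\ell$ UMs and $t$ VMs in the old run. Then $d_t<q$, so $t<\tilde J$.

We claim that each UM $m<\ell$ keeps her choice and her utility. Inductively, her options below $\tilde J$, which include $t_m$, keep their prices. So it suffices to show that $L_m(x_{m+s})\le\tilde d_sx_{m+s}$ for $s\ge\tilde J$. We use Lemma 1(a) and (c).

- If $s=t+1$, then $m+s\le k$, so $L_m(x_{m+s})\le qx_{m+s}$.
- If $s>t+1$, then VM $s-1$ occupies an old slot numbered at least $\ell+s-1\ge m+s$, so $L_m(x_{m+s})\le d_{s-1}x_{m+s}$.

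This proves the claim. The new slot of $j$ is therefore at least $\ell-1+\tilde J\ge k$. ∎

**Theorem 3.** *MRD is universally truthful.*

*Proof.* Fix the weights. Multiplying a bidder's value and her prices by $w_i$ changes neither her preferences nor her price constraint. Each realization is therefore IC and IR by Fact 1. ∎

### 4.3 Approximation Ratio on LSW

**Theorem 4.** *For any number of slots, MRD satisfies $Wel_{OPT}\le1.245\,\mathbb E[Wel_{MRD}]$.*

We construct a marginal price $\lambda$ for CTR in each run, and use it to divide the welfare loss among the bidders. We then bound each class's share in expectation.

**The charges.** Let $G$ be the greatest convex function on $[0,x_n]$ with $G(x_k)\le E_k$ for all $k$. It is nondecreasing, and $G(0)=0$. Its breakpoints and endpoints are CTRs $x_k$ at which $G(x_k)=E_k$. Let $z(\beta)$ be the smallest maximizer of $\beta y-G(y)$. Then
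$$G(y)=\int_0^\infty(y-z(\beta))_+\,d\beta.\tag{2}$$

Consider a UM with score $b$, CTR $X$ and total MPR payment $P$ (before division by her weight). By Lemma 1(c), her line supports $G$ at $X$. Hence
$$z(\beta)\le X\ \text{ for }\beta\le b,\qquad z(\beta)\ge X\ \text{ for }\beta>b,\qquad\int_0^bz(\beta)\,d\beta=bX-P.\tag{3}$$

Let $H$ be the step function that is 0 on $[0,1]$ and $\eta_j$ on $(y_j,y_{j+1}]$, where
$$(y_0,\dots,y_4)=(1,\,1.08,\,1.3,\,1.632,\,\infty),\qquad(\eta_0,\dots,\eta_3)=(0.24,\,0.54,\,0.75,\,1).$$
It satisfies $\int_1^\infty(1-H)=\rho$. For $0<y<x_n$, with $y/0=\infty$, define
$$\lambda_0(y)=\int_0^\infty H\big(y/z(\beta)\big)\,d\beta,\qquad B(y)=\min\{b_i:X_i>y\},\qquad\lambda=\max\{\lambda_0,B\}.$$
All three functions are nondecreasing. The *charge* of bidder $i$ is
$$D_i=\int_0^{X_i}(\lambda-v_i)_+\,dy+\int_{X_i}^{x_n}(v_i-\lambda)_+\,dy.$$
We call the two terms her *lower* and *upper* charges. At most one of them is positive.

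If $X_i^*$ is her CTR in the optimum, then $v_i(X_i^*-X_i)-\int_{X_i}^{X_i^*}\lambda\le D_i$. Both allocations use the same slots, so the integrals cancel when we sum over $i$:
$$Wel_{OPT}-Wel\le\sum_iD_i.\tag{4}$$

**Lemma 4.** *$\mathbb E\sum_iD_i\le\rho\,\mathbb E\sum_iv_iX_i$, where the sums range over the UMs.*

*Proof.* A UM has no lower charge, because $\lambda\le b_i\le v_i$ below $X_i$. For any $v$ we have $(v-\lambda)_+\le\int_0^v(1-H(y/z(\beta)))\,d\beta$. Also $\int_X^\infty(1-H(y/z))\,dy\le\rho z+(z-X)_+$. Together with (3), these give, for every $v\ge b_i$,
$$\int_{X_i}^{x_n}(v-\lambda)_+\,dy\le\rho(vX_i-P_i)+(1+\rho)\int_{b_i}^v(z(\beta)-X_i)\,d\beta.\tag{5}$$

Take $v=v_i$. The last integral vanishes unless $i$ is discounted. In that case, let $X_i^+$ and $P_i^+$ be her outcome when her discount alone is removed. The integral is at most $e_i+f_i$, where
$$e_i=(1-q)v_i(X_i^+-X_i),\qquad f_i=\int_{b_i}^{v_i}(z(\beta)-X_i^+)_+\,d\beta.$$
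Set $e_i=f_i=0$ for undiscounted UMs. We pay for these terms out of the terms $\rho P_i$ in (5).

*The terms $e_i$.* Since MPR is IC, $qv_i(X_i^+-X_i)\le P_i^+$. A discount is $3/2$ times as likely as no discount, so
$$\mathbb E\,e_i\le1.5\,\frac{1-q}{q}\,\mathbb E\,P_i.\tag{6}$$

*The terms $f_i$.* Let $\ell$ be the number of UMs, including $i$, with scores below $v_i$. Without her discount, $i$ is the $\ell$th UM. So $x_{k_\ell}\le X_i^+$ by Lemma 2.

Suppose first that $\ell=M$, and let $k=k_M^+$. The slots above $k$ hold the same VMs in both runs. In the discounted run, slot $k$ holds UM $M$ or VM $t_M^+$. Hence $E_k\le P_i^+$, by Lemma 2 in the first case and by the price formula in the second. For $s>k$, Lemma 1(c) applied to the undiscounted run gives
$$v_ix_s-E_s\le v_ix_k-P_i^+\le v_ix_k-E_k.$$
Thus $z(v_i)\le X_i^+$, and $f_i=0$.

Otherwise let $h$ be UM $\ell+1$, so that $b_h>v_i$. By (3), $f_i\le(v_i-\beta_\ell)(X_h-x_{k_\ell})$. Moreover $P_h\ge L_\ell(X_h)\ge\beta_\ell(X_h-x_{k_\ell})$. Hence
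$$f_i\le(v_i-\beta_\ell)P_h/\beta_\ell.$$

For each UM $h$, let $F_h$ be the set of UMs whose *values* are below $b_h$. If it is nonempty, let $v_h^*$ be the largest value and $m_h$ the largest score in it, and put $Y_h=\sum_{i\in F_h}(v_i-m_h)_+$. In the last display we have $i\in F_h$ and $\beta_\ell\ge m_h\ge qv_h^*$. Therefore
$$\sum_if_i\le\sum_{h:F_h\ne\emptyset}\frac{Y_hP_h}{qv_h^*}.$$

Condition on $w_h$, which determines $F_h$, and on all other weights outside $F_h$. The remaining weights do not affect the rank of $h$ among the UMs. So $P_h$ is nondecreasing in them by Lemma 2, while $Y_h$ is nonincreasing. Harris's (1960) inequality for such functions of independent variables gives $\mathbb E[Y_hP_h]\le\mathbb E Y_h\cdot\mathbb E P_h$.

Let $N(\beta)$ count the members of $F_h$ with value above $\beta$. The event $m_h<\beta$ requires all of them to be discounted. Since $N\cdot0.6^N\le0.72$ for all integers $N\ge0$,
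$$\mathbb E Y_h=\int_{qv_h^*}^{v_h^*}N(\beta)\Pr[m_h<\beta]\,d\beta\le0.72(1-q)v_h^*.$$
Removing the conditioning,
$$\mathbb E\sum_if_i\le0.72\,\frac{1-q}{q}\,\mathbb E\sum_iP_i.\tag{7}$$
The lemma follows from (5)–(7), because $(1+\rho)(1.5+0.72)\frac{1-q}{q}<0.241<\rho$. ∎

For the VMs we need some elementary estimates on $H$. Write
$$I(z,\sigma,r)=\int_0^r(H(y/z)-\sigma)_+\,dy.$$

**Lemma 5.** *Let $0\le z\le1$.*

(a) *If $\sigma=1-z$, then $I(z,\sigma,1)\le\sigma\min\{0.276,\;0.076+z/2\}$.*

(b) *If $\sigma=1-z$, then $I(z,\sigma,0.9)\le0.199\,\sigma$.*

(c) *If $\sigma=(1-z)/q$, then $I(z,\sigma,1)\le0.222\,\sigma$.*

*Proof.* Write $z=1-w\sigma$ with $w\in\{1,q\}$, and assume $I>0$. The integrand is then positive exactly on an interval $(y_iz,r]$, where $r/z\in(y_j,y_{j+1}]$ for some $j\ge i$. Put $A_{ij}=\eta_j(y_j-1)-\int_{y_i}^{y_j}H$. Then
$$I=\eta_j(r-z)-zA_{ij}-\sigma(r-y_iz).$$
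With $C=A_{ij}+(1-r)\eta_j$, the AM–GM inequality gives
$$\frac I\sigma=w\eta_j+wA_{ij}-r+y_i-\frac C\sigma-wy_i\sigma\le\big(\sqrt{y_i}-\sqrt{wC}\big)^2-r(1-w\eta_j).$$
When $w=r=1$, subtracting $z/2$ from $I/\sigma$ amounts to replacing $y_i$ by $y_i-\frac12$. The table lists the resulting bounds, rounded up.

| $(i,j)$ | $A_{ij}$ | (a), first bound | (a), second bound | (b) | (c) |
|---|---|---|---|---|---|
| (0,0) | 0 | .240 | −.260 | .031 | .221 |
| (0,1) | .024 | .255 | −.155 | .106 | .222 |
| (1,1) | .0432 | .232 | −.153 | .116 | .203 |
| (0,2) | .087 | .248 | −.080 | .133 | .205 |
| (1,2) | .1062 | .259 | −.060 | .152 | .219 |
| (2,2) | .225 | .194 | −.073 | .127 | .160 |
| (0,3) | .245 | .256 | .045 | .171 | .196 |
| (1,3) | .2642 | .276 | .062 | .190 | .219 |
| (2,3) | .383 | .272 | .076 | .199 | .219 |
| (3,3) | .632 | .233 | .073 | .179 | .186 |

The maxima of the last four columns are the claimed constants. ∎

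**Lemma 6.** *Every VM $j$ satisfies $\mathbb E D_j\le\rho\,\mathbb E[v_jX_j]$.*

*Proof.* Fix the other weights and scale so that $v_j=1$. We use the notation of Lemma 3, and write $D$ and $\tilde D$ for her charges without and with the discount. It suffices to prove
$$D+1.5\,\tilde D\le\rho(x+1.5a).\tag{8}$$

*Upper charges.* By Fact 1, $B$ is at least the score of a VM at all points above her CTR. So $j$ has no upper charge when undiscounted, and $\tilde\lambda\ge q$ above $a$. We claim that
$$\int_a^{x_n}(1-\tilde\lambda)_+\,dy\le(1-q)\big((1+\rho)x-a\big).\tag{9}$$

The bidders whose old CTRs exceed $x$ all have scores above 1. If their new CTRs all exceed $x$, or if a VM among them falls to a CTR of at most $x$, then $\tilde B\ge1$ above $x$. In these cases (9) follows.

Otherwise some UM among them, with score $b>1$, falls to a CTR $X\le x$. By Lemma 3(a) she is still above $j$, so $X\ge a$ and her payment is at least $qX$. The function
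$$\phi(v)=\int_X^{x_n}(v-\tilde\lambda)_+\,dy$$
is convex and has $\phi(q)=0$. By (5), $\phi(b)\le\rho(b-q)X$. Hence $\phi(1)\le\rho(1-q)X$. Adding $(1-q)(X-a)$ for the interval $(a,X)$ proves (9).

If $x=0$, this already proves (8). From now on, scale the CTRs so that $x=1$.

*Lower charges.* Below her CTR, $B$ is at most her score, so only $\lambda_0$ contributes. If $\sigma(\beta)\ge0$ and $\int\sigma\le1$, then
$$\int_0^r(\lambda_0-1)_+\,dy\le\int I\big(z(\beta),\sigma(\beta),r\big)\,d\beta.\tag{10}$$
Take $\sigma(\beta)=(1-z(\beta))_+$. By (2), $\int\sigma=G(1)\le1$. Lemma 5(a) now gives $D\le0.276$.

Next, the levels $\beta$ with $z(\beta)>a$ carry $\sigma$-mass at most $1-q$. This is clear if $G$ has no breakpoint in $(a,1)$. Otherwise let $x_k$ be the first one. By Lemma 3(c) and (2),
$$q\le\frac{G(x_k)}{x_k}=\int_{z(\beta)\le a}\Big(1-\frac{z(\beta)}{x_k}\Big)d\beta\le\int_{z(\beta)\le a}\sigma(\beta)\,d\beta.$$
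Using both bounds of Lemma 5(a), we obtain
$$D\le0.92(0.076+a/2)+0.08\cdot0.276=0.092+0.46a.\tag{11}$$

For the discounted run, put $W(r)=\int_0^r(\tilde\lambda_0-1)_+\,dy$. This function is convex, and her lower charge is $W(a)$. We bound it in three ways.

- Since $\tilde G(a)\le qa$, inequality (10) and Lemma 5(c), rescaled by $a$, give $W(a)\le0.222a$.
- By Lemma 3(b), $\tilde G(1)\le1$. So (10) and Lemma 5(b) give $W(0.9)\le0.199$.
- For $y<1$, $\tilde\lambda_0(y)$ is at most the left derivative of $\tilde G$ at $y$, which is at most $1/(1-y)$. So $W(1/4)\le\ln(4/3)-1/4<0.038$.

*Combining the bounds.* The right side of (8) is $0.245+0.3675a$.

Suppose that $\tilde D$ is an upper charge, or that $a\le1/4$. Then $\tilde D\le0.08(1.245-a)$, by (9) or by $W(a)\le0.222a$. With (11), the left side of (8) is at most $0.2414+0.34a$, as required.

In the remaining cases $\tilde D=W(a)$, and we use $D\le0.276$. For $a\ge0.9$,
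$$0.276+1.5\cdot0.222a\le0.245+0.3675a.$$
For $1/4\le a\le0.9$, convexity of $W$ reduces the claim to the two endpoints. There we have $0.276+1.5\cdot0.038\le0.336875$ and $0.276+1.5\cdot0.199\le0.57575$. ∎

*Proof of Theorem 4.* Take expectations in (4) and apply Lemmas 4 and 6. This gives $Wel_{OPT}-\mathbb E[Wel]\le\rho\,\mathbb E[Wel]$. ∎

Finally, we show that MRD has to give up both robustness and determinism, and that some loss is unavoidable.

**Theorem 5.** *Consider universally truthful mechanisms, which by definition fill every slot.*

(a) *Every robust one has ratio greater than $1.259$.*

(b) *Every deterministic one, robust or not, has ratio at least $5/4$.*

(c) *None guarantees a ratio below $9/8$ for all numbers of slots.*

*Proof.* (a) Take CTRs $20,23,42$ and three VMs with values $\epsilon$, $\frac3{23}+2\epsilon$ and $\frac{11}{21}+2\epsilon$. By robustness, a fourth VM wins slot 1 at price $\epsilon$ if her value is $\frac3{23}+\epsilon$. She wins slot 2 if her value is $\frac{11}{21}+\epsilon$. By IC, any report of hers that wins slot 2 or slot 3 must pay more than the first or the second of these two values, respectively.

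Now let the fourth bidder be a UM with value 1. Slots 2 and 3 give her less than the utility $20(1-\epsilon)$ available in slot 1, so she receives neither. As $\epsilon\to0$, the LSW is at most $20+3+22=45$. The optimum tends to $42+\frac{253}{21}+\frac{60}{23}>1.259\cdot45$.

(b) Let $n=K+1$ and $x_K=2$, with all other CTRs in $(1-\epsilon,1]$. Give each bidder three possible types:

- *small:* a VM with value at most $\epsilon$;
- *medium:* a VM with value in $[1,1+\epsilon]$;
- *large:* a UM with value $2-3\epsilon$.

Choose the VM values to be distinct across bidders.

Fix the others' reports. Suppose that a bidder wins some slot when small and misses the top slot when medium. Then she also misses the top slot when large. Indeed, that slot must cost more than 1 per click, so it gives her less than $2-6\epsilon$. Reporting small gives her at least $(1-\epsilon)(2-4\epsilon)>2-6\epsilon$.

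Take $n=4$. Let $f(i)$ be the unique loser when $i$ is medium and the rest are small. At most four of the six pairs have the form $\{i,f(i)\}$, so choose another pair $\{i,j\}$. When both are medium, one of them, say $j$, misses the top slot. She then also misses it when large. As $\epsilon\to0$, the LSW is at most 4 and the optimum tends to 5.

(c) In the setting of (b), choose two medium bidders and one large bidder uniformly at random, and let the rest be small. Fix a deterministic truthful mechanism.

If the large bidder were medium, she would win the top slot with probability at most $1/3$. If she were small, she would lose with probability at most $1/(n-2)$. By the observation in (b), she wins the top slot with probability at most $\frac13+\frac1{n-2}$.

As $\epsilon\to0$, the expected LSW is at most $5+\frac13+\frac1{n-2}$, while the optimum tends to 6. Averaging over the mechanism's coins and letting $n\to\infty$ gives $9/8$. ∎

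## 5 Related Work

The closest work is that of Lv et al. (2023), from which we take the model, robustness and MPR. Our lower-bound instances develop their two-slot example. The VM model is due to Wilkens, Cavallo, and Niazadeh (2017). Earlier, Aggarwal et al. (2009) obtained truthful auctions for mixtures of profit-maximizing and maximum-price bidders through bidder-optimal stable matchings.

Later work on mixed bidders changes the preferences or the objective. Xu et al. (2024) study welfare under an allowance utility model, while Bei et al. (2025) and Jiang and Skoulakis (2026) study single-item revenue. We know of no published improvement on the bounds of Lv et al. in their model.

A second stream of work concerns randomization. Bhattacharya et al. (2010) randomize payments to deter the over-reporting of hard budgets, which is the idea behind our lotteries. Mehta (2022) and Liaw, Mehta, and Perlroth (2023) show that randomization improves equilibrium welfare with auto-bidders. Multiplicative perturbations of GSP scores that preserve truthfulness for VMs appear in arXiv:2612.26479, where the aim is counterfactual evaluation. Our use of a random dual solution is in the spirit of Devanur, Jain, and Kleinberg (2013).

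## 6 Conclusion

For mixed bidders whose price constraints hold in every realization, 5/4 is the optimal ratio of robust mechanisms that are truthful in expectation and may withhold an ad. Without robustness, a universally truthful mechanism achieves 1.245.

We have not determined the optimal universally truthful ratio, which lies between $9/8$ and $1.245$. A richer distribution of discounts may lower the upper bound. Our truthfulness results also do not cover VMs who constrain only their expected payment, and it would be interesting to know whether randomization helps for them.
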